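\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Empirical Risk Minimization in High Dimensions:\\ How Many Gaussian Releases Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many adaptive calls to the Gaussian mechanism are needed for private Empirical Risk Minimization (ERM) to reach the Gaussian width bound $\tau\approx G_{\C}\sqrt{\log(1/\delta)}/(n\epsilon)$. Each call may release an arbitrary statistic of arbitrary dimension. For convex Lipschitz losses we determine the trade-off for every number $k$ of calls: the excess risk is $\tau^{k/(k+1)}$, up to logarithmic factors and powers of $k$. The upper bound holds for every convex constraint set in the unit ball, and the lower bound holds already on the $\ell_1$ ball. For smooth losses we use variance reduction to make the exponent approach $1$ at a Fibonacci rate, and we show that the gap to $1$ cannot decay faster than $2^{-k}$. Hence, on an $\ell_1$ ball of polynomial dimension, near optimal utility takes $\Theta(\log n/\log\log n)$ calls for Lipschitz losses and $\Theta(\log\log n)$ calls for smooth ones. The accelerated method of Wang, Ye and Xu \cite{wyx} takes about $\sqrt n$ noisy steps in the smooth case.
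\end{abstract}

\section{Introduction}
Differential privacy \cite{dmns} limits what a learned model can reveal about any one training record. Many private learning algorithms achieve it by repeating one operation: compute a statistic of low sensitivity, add Gaussian noise, and use the answer to choose the next statistic. Each repetition is another sequential access to the sensitive data. We ask how many repetitions convex ERM requires.

\paragraph{Problem Setting}
Let $D=(z_1,\dots,z_n)\in\mathcal X^n$, and let $\C$ be a compact convex subset of the Euclidean unit ball of $\R^p$. The goal is to privately minimize
\[
F(x,D)=\frac1n\sum_{i=1}^n f(x,z_i)\qquad\text{over }x\in\C,
\]
where every $f(\cdot,z)$ is convex and $1$-Lipschitz in the $\ell_2$ norm. Utility is the excess risk $\E F(x^{\rm priv},D)-F(x_*,D)$, where $x_*$ is a minimizer. Write $G_\C$ for the Gaussian width of $\C$ and $\gamma\asymp\epsilon/\sqrt{\log(1/\delta)}$ for the privacy budget, and put
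\[
w=\max\{G_\C,1\},\qquad \tau=\frac{w}{n\gamma}.
\]
On the $\ell_1$ ball $w=O(\sqrt{\log p})$, so $\tau$ can be small even when $p\gg n$.

Existing methods sit at two extremes. Output perturbation adds noise once, but its known guarantees are polynomially worse than $\tau$. Gradient perturbation reaches $\tau$, up to logarithms and a factor depending on a mirror map, but adds noise polynomially many times. Noisy mirror descent takes about $\tau^{-2}$ steps \cite{ttz}. Wang, Ye and Xu \cite{wyx} use smoothness to bring this down to $\tau^{-1/2}$. They also introduce a private variance reduced method, and they ask whether non-smooth losses admit speedups too.

We determine how far the number of noisy steps can be reduced when the noise may be added to any statistic, and not only to a gradient. In the first part of the paper we prove a lower bound on the $\ell_1$ ball. In the second part we give algorithms for all constraint sets. For Lipschitz losses the exponents match for every $k$, so each additional release improves the optimal risk by a polynomial factor. For smooth losses exponentially fewer releases suffice, and the saving comes from variance reduction. All proofs are in the appendix.

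\section{Related Work}
{\bf Table \ref{tab}} compares our bounds with the closest earlier ones. Output perturbation was studied in \cite{cms} and analyzed for smooth convex losses in \cite{zzmw}. Iterative localization applies it in $O(\log n)$ phases in Euclidean geometry \cite{fkt}. The $\ell_1$ version in \cite{afkt} runs noisy mirror descent inside each phase.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}
\hline
& Loss & Releases & Utility Upper Bd & Lower Bd ($\ell_1$ ball)\\ \hline
Mirror descent \cite{ttz} & Lipschitz & $\tilde O(\tau^{-2})$ & $\tilde O(\tau)$ & \\ \hline
DP-AccMD \cite{wyx} & smooth & $O(\tau^{-1/2})$ & $O(\tau)$ & \\ \hline
Output perturbation \cite{zzmw} & smooth & $1$ & $O((\sqrt p/n\gamma)^{2/3})$ & \\ \hline
{\bf This paper} & Lipschitz & $k$ & $\tilde O(\tau^{1-1/(k+1)})$ & $\tilde\Omega(\tau^{1-1/(k+1)})$\\ \hline
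{\bf This paper} & smooth & $k$ & $\tilde O(\tau^{1-1/(2\Fib_{k+2}-1)})$ & $\tilde\Omega(\tau^{1-1/(2^{k+1}-1)})$\\ \hline
\end{tabular}
\caption{Tildes hide logarithms and powers of $k$, and $\Fib_j$ is the $j$th Fibonacci number. The lower bounds are shown for $p\ge32(k+1)(n\gamma)^2$. The first two rows omit a factor depending on the mirror map. The second row quotes the stated bounds of \cite{wyx}; as printed, that algorithm also uses a noiseless gradient in its $y$-update, and we do not rely on its analysis.}\label{tab}
\end{table}

Computation by adaptive Gaussian queries was proposed as a model by Steinke \cite{steinke}, and Leeman and Manurangsi \cite{lm} gave a nearly optimal selection algorithm in it. Their queries are scalar, while ours are vectors. The nearest lower bounds concern other restrictions. Menart and Nikolov \cite{mn} bound the number of first order oracle calls of private optimizers. Dagan and Feldman \cite{df} show that interaction is necessary under local privacy. Bun, Steinke and Ullman \cite{bsu} separate offline, online and adaptive query answering, where the queries are imposed on the mechanism. In our model each query is chosen by the algorithm and may be any low-sensitivity function of the whole dataset.

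Our hard instance is a form of pointer chasing \cite{nw}. The outer loop of our algorithms is localization \cite{bst,fkt}. The potential in Section \ref{sec:alg} is the Gaussian smoothing used to analyze perturbed leader methods \cite{alst}. Denoising by projection, and doing so scale by scale, come from private query release \cite{ntz,bbns}. The control variate in the smooth case is that of SVRG \cite{jz}, which \cite{wyx} brought to private ERM.

\section{Preliminaries}
\paragraph{Notations:} $\|\cdot\|$ is the $\ell_2$ norm, $\mathbb B(y,r)$ is the closed Euclidean ball, and $\proj_\C$ is the Euclidean projection. The letter $Z$ denotes a standard Gaussian vector, and $G_\C=\E\max_{x\in\C}\ip Zx$. Losses are defined on all of $\R^p$, and a loss is \emph{smooth} if its gradient is $1$-Lipschitz. Two datasets are neighbors if they differ in one record. The sensitivity of $q$ is the supremum of $\|q(D)-q(D')\|$ over neighbors. We use $\Fib_1=\Fib_2=1$.

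\begin{definition}[$k$-release algorithm]
A $k$-release algorithm with budget $\gamma$ draws a seed $Y_0$ independent of the data. For $t=1,\dots,k$ it then observes
\[
Y_t=q_t(D;Y_{<t})+Z_t .
\]
The $Z_t$ are independent standard Gaussian vectors of arbitrary finite dimensions. The $q_t$ are measurable, $q_t(\cdot\,;Y_{<t})$ has sensitivity at most $\gamma_t$ for every value of $Y_{<t}=(Y_0,\dots,Y_{t-1})$, and $\sum_t\gamma_t^2\le\gamma^2$. The output is a point of $\C$ determined by $Y_0,\dots,Y_k$.
\end{definition}

Such an algorithm is $\gamma^2/2$-zCDP, and hence $(\gamma^2/2+\gamma\sqrt{2\ln(1/\delta)},\delta)$-differentially private \cite{bs}. For $\epsilon\le1$ and $\delta\le1/e$, the choice $\gamma=\epsilon/(2\sqrt{\ln(1/\delta)})$ gives $(\epsilon,\delta)$-differential privacy. Non-spherical noise is covered by a linear change of $q_t$.

\begin{lemma}[Standard facts, see \cite{blm,bc}]\label{lem:std}\
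\begin{enumerate}
\item[(a)] If $g$ is $1$-Lipschitz, then $\Pr[g(Z)>\E g(Z)+u]\le e^{-u^2/2}$ for $u\ge0$.
\item[(b)] $I(X;Y\mid W)\le\E\,\mathrm{KL}(P_{Y\mid X,W,W'}\,\|\,\mu_W)$ for any further variable $W'$ and any reference law $\mu_W$ determined by $W$. Also $\mathrm{KL}(\N(u,\sigma^2I)\|\N(v,\sigma^2I))=\|u-v\|^2/(2\sigma^2)$.
\item[(c)] For bounded $g$, $\E g(X,W)\le I(X;W)+\sup_v\ln\E e^{g(X,v)}$.
\item[(d)] If $g$ is convex on $\R^p$ with $L$-Lipschitz gradient, then $\|\nabla g(x)-\nabla g(x')\|^2\le L\ip{\nabla g(x)-\nabla g(x')}{x-x'}$. If also $g\ge0$, then $\|\nabla g\|^2\le2Lg$.
\item[(e)] For closed proper convex $g$, the envelope $x\mapsto\min_u\{g(u)+\|x-u\|^2/(2\lambda)\}$ is convex with $(1/\lambda)$-Lipschitz gradient. If $u$ is the minimizer, that gradient equals $(x-u)/\lambda$ and lies in $\partial g(u)$.
\end{enumerate}
\end{lemma}

\section{Lower Bound for Differentially Private ERM in High Dimensions}
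For an integer $s\ge1$ let $\C_s=\{x\in\R^p:\|x\|_1\le s,\ \|x\|\le1\}$. Its Gaussian width is at most $s\sqrt{2\ln(2p)}$, and $\C_1$ is the $\ell_1$ ball. We treat Lipschitz losses ($\nu=1$) and smooth losses ($\nu=2$) together.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $k\ge1$, $\nu\in\{1,2\}$ and $0<\gamma\le1$. Put
\[
K=k+1,\qquad d=1+\nu+\dots+\nu^k,\qquad N=\frac1s\min\Big\{n\gamma,\sqrt{\frac p{32K}}\Big\},
\]
and suppose $N^{1/d}\ge12K$. There is a convex $1$-Lipschitz loss, smooth if $\nu=2$, such that every $k$-release algorithm over $\C_s$ with budget $\gamma$ has, on some dataset,
\[
\E F(x^{\rm priv},D)-F(x_*,D)\ \ge\ \frac{1}{2000\,K^{2\nu+1}}\cdot\frac{s}{n\gamma}\cdot N^{1/d}.
\]
This remains true if every release may use the whole budget, that is, if $\gamma_t=\gamma$ for all $t$.
\end{theorem}

In the hard instance the minimizer encodes a labeling of a forest with $k+1$ levels. The label of a node is a secret permutation of the label of its parent. Every level has the same $\ell_1$ mass. Deeper levels have more nodes and smaller $\ell_2$ norm, so more records are needed to enforce them.

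A single query can compute the entire labeling, but the noise prevents it from reporting more than one new level. We split release $j$ into a part that ignores the first $j$ levels and a remainder. The first part may carry much information, but it does not know which entries of the next permutations matter. The remainder knows this, but it is produced by changing few records, so it is too weak to name the labels of level $j+1$. Lemma \ref{lem:list} makes this precise.

\section{Differentially Private ERM with Few Releases}\label{sec:alg}
In this section $\C$ is arbitrary and $\tau\le1/2$. Adding $\N(0,\sigma^2I)$ to a point of $\C$ and projecting back only guarantees error $O(\sqrt{\sigma w})$, which is too weak to match Theorem \ref{thm:lb}. We instead encode the point before adding noise, so that it can be recovered with error about $\sigma w$. The encoding comes with a bounded convex regularizer that controls its sensitivity.

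\begin{definition}[Multiscale encoding]
Let
\[
\psi(\theta)=\E\max_{x\in\C}\Big\{\ip{\theta+Z/w}{x}-\tfrac12\|x\|^2\Big\},
\]
and let $\Psi$ be its convex conjugate. Put $J=\lceil\log_2(12/\tau^2)\rceil$ and $\lambda_j=2^{-j}$. For $0\le j\le J$ let $\Psi_j(x)=\min_u\{\Psi(u)+\|x-u\|^2/(2\lambda_j)\}$. Define
\[
\Phi=\frac1{J+1}\sum_{j=0}^J\Psi_j,\qquad \Enc(x)=\big(\sqrt{\lambda_j}\,\nabla\Psi_j(x)\big)_{j=0}^J,\qquad \bar w=w+\sqrt{2\ln\tfrac{2J+1}{\tau}}.
\]
\end{definition}

\begin{lemma}\label{lem:code}
The function $\Phi$ is convex and differentiable, $-1\le\Phi\le\frac12$ on $\C$, and
\begin{equation}\label{eq:enc}
\|\Enc(x)-\Enc(x')\|^2\le(J+1)\ip{\nabla\Phi(x)-\nabla\Phi(x')}{x-x'}.
\end{equation}
There is a map $\Dec$ such that for every $x\in\C$ and $\sigma>0$, with probability at least $1-\tau$,
\begin{equation}\label{eq:dec}
\|\Dec(\Enc(x)+\sigma Z)-x\|\le(2J+1)\sigma\bar w+\tau/2.
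\end{equation}
\end{lemma}

Both algorithms take a parameter $\eta\in(0,1)$ and use
\begin{equation}\label{eq:par}
\gamma_0=\frac{\gamma}{\sqrt{2k}},\qquad
\alpha=\frac{2(2J+1)\sqrt{J+1}\;\bar w}{n\gamma_0\eta},\qquad
r_t=\eta\,\ell_t\,r_{t-1},\qquad
\sigma_t=\frac{\sqrt{J+1}\;\ell_t\,r_{t-1}}{n\alpha\gamma_0}.
\end{equation}
Here $r_0=1$, and $\ell_t$ is the effective Lipschitz constant of one record in round $t$, specified below.

\subsection{Non-smooth case}
\begin{algorithm}[h]
\caption{DP-Multiscale($F,\C,k,\gamma,\eta$)}
{\bf Input}: $f$ is convex and $1$-Lipschitz. Parameters are as in (\ref{eq:par}) with $\ell_t=1$.
\begin{algorithmic}[1]
\State $y_0=0$, $\mathcal K_1=\C$
\For{$t=1,\dots,k$}
\State $x_t=\arg\min_{x\in\mathcal K_t}\big\{F(x,D)+\alpha\Phi(x)+\frac{\alpha}{2r_{t-1}^2}\|x-y_{t-1}\|^2\big\}$
\State Release $v_t=\Enc(x_t)+\N(0,\sigma_t^2I)$
\State $y_t=\proj_{\mathcal K_t}(\Dec(v_t))$ and $\mathcal K_{t+1}=\mathcal K_t\cap\mathbb B(y_t,r_t)$
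\EndFor
\State\Return $y_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:priv1}
{\bf DP-Multiscale} is a $k$-release algorithm with budget $\gamma$.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:ub1}
With $\eta=\tau^{1/(k+1)}$, the excess risk of {\bf DP-Multiscale} on every dataset is
\[
O\big(k^{3/2}\log^2(1/\tau)\;\tau^{k/(k+1)}\big).
\]
\end{theorem}

\subsection{Smooth case}
Once a noisy gradient at a public point has been released, it can stand in for the true gradient at that point. A record then affects the objective only through the variation of its gradient, which for a smooth loss shrinks with the search region. A gradient released in one round can first be used in the next. This lag gives the Fibonacci recursion $r_t=\eta\,r_{t-1}r_{t-2}$.

\begin{algorithm}[h]
\caption{DP-Multiscale-VR($F,\C,k,\gamma,\eta$)}
{\bf Input}: $f$ is convex, $1$-Lipschitz and smooth. Parameters are as in (\ref{eq:par}) with $\ell_1=1$ and $\ell_t=r_{t-2}$ for $t\ge2$. Let $\sigma'=\frac2{n\gamma_0}$ and $\sigma''=\frac1{n\gamma_0}\big(2+\ell_kr_{k-1}/\sqrt\alpha\big)$.
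\begin{algorithmic}[1]
\State $y_0=0$, $\mathcal K_1=\C$, $H_1(x,D)=F(x,D)$
\For{$t=1,\dots,k$}
\State $x_t=\arg\min_{x\in\mathcal K_t}\big\{H_t(x,D)+\alpha\Phi(x)+\frac{\alpha}{2r_{t-1}^2}\|x-y_{t-1}\|^2\big\}$
\State Release together $v_t=\Enc(x_t)+\N(0,\sigma_t^2I)$ and
\[
g_t=\begin{cases}\nabla F(y_{t-1},D)+\N(0,\sigma'^2I)&\text{if }t<k,\\ \nabla F(x_k,D)+\N(0,\sigma''^2I)&\text{if }t=k\end{cases}
\]
\State $y_t=\proj_{\mathcal K_t}(\Dec(v_t))$ and $\mathcal K_{t+1}=\mathcal K_t\cap\mathbb B(y_t,r_t)$
\State If $t<k$, set $H_{t+1}(x,D)=F(x,D)+\ip{g_t-\nabla F(y_{t-1},D)}{x}$
\EndFor
\State\Return $\proj_\C(y_k-g_k)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:priv2}
{\bf DP-Multiscale-VR} is a $k$-release algorithm with budget $\gamma$.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:ub2}
With $\eta=\tau^{1/(2\Fib_{k+2}-1)}$, the excess risk of {\bf DP-Multiscale-VR} on every dataset is
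\[
O\big(k^{3/2}\log^2(1/\tau)\;\tau^{1-1/(2\Fib_{k+2}-1)}\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\gamma\le1$.
\begin{enumerate}
\item[(i)] Fix $k$, and suppose $p\ge32(k+1)(n\gamma)^2$ and $n\gamma/s\ge(12(k+1))^{k+1}$. Over $\C_s$, the optimal worst-case excess risk of $k$-release algorithms for convex Lipschitz losses is $(s/n\gamma)^{k/(k+1)}$, up to powers of $\log p$.
\item[(ii)] Fix $A\ge5$, let $n\gamma\to\infty$, and suppose $\log p=\Theta(\log n\gamma)$. Over the $\ell_1$ ball, the least number of releases that guarantees excess risk $\ln^A(n\gamma)/(n\gamma)$ is
\[
\Theta\Big(\frac{\log n\gamma}{\log\log n\gamma}\Big)\ \text{ for Lipschitz losses},\qquad \Theta(\log\log n\gamma)\ \text{ for smooth losses}.
\]
\end{enumerate}
\end{corollary}

\section{Discussions}
The number of noisy steps in the high-dimensional method of \cite{wyx} can be reduced from polynomial to doubly logarithmic at a polylogarithmic cost in utility, and no further. Without smoothness, no choice of statistics achieves such a reduction, and the trade-off is $\tau^{k/(k+1)}$.

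Several questions remain. For smooth losses our exponents agree at $k=1$, where both are $2/3$, but not for $k\ge2$. The base of the convergence lies between the golden ratio and $2$. Our bounds also leave logarithmic factors open. The algorithms solve convex programs exactly, and we make no claim about their gradient complexity. Finally, the lower bound concerns Gaussian noise calibrated to sensitivity. It does not cover objective perturbation, the exponential mechanism, or amplification by subsampling.

\appendix
\section{Details and proofs}

\subsection{Proof of Theorem \ref{thm:lb}}

\paragraph{Parameters.}
Let $B=\lfloor N^{2/d}\rfloor\ge144K^2$ and $R=\sqrt B/(12K)\ge1$. Define
\[
Q_1=1,\quad Q_{j+1}=BQ_j^\nu,\quad P_j=s^2Q_j,\quad M=\frac{P_{K+1}}{P_K},\quad m=16KM,\quad n_j=\Big\lceil \frac{RsQ_j^{\nu/2}}{\gamma}\Big\rceil .
\]
Then $Q_{K+1}=B^d\le N^2$. For $j\le K$, the ratio $P_{j+1}/P_j$ is an integer between $B$ and $M$. Put $c_j=\gamma^2(n_1+\dots+n_j)^2$. We have $\gamma n_j\le2RsQ_j^{\nu/2}$, and these bounds at least double with each $j$. Therefore
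\begin{equation}\label{eq:cap}
c_j\le16R^2s^2Q_j^\nu=\frac{P_{j+1}}{9K^2}\qquad(1\le j\le K).
\end{equation}
In particular $c_K\le s^2N^2\le(n\gamma)^2$, so $n_1+\dots+n_K\le n$.

\paragraph{The instance.}
Fix a forest with $P_j$ nodes at level $j$, for $1\le j\le K$. Every node at level $j-1$ has $P_j/P_{j-1}$ children, and $v^-$ denotes the parent of $v$. Give every node $v$ an independent uniform permutation $\pi_v$ of $[m]=\{1,\dots,m\}$. Let $\Pi_j$ be the collection of permutations at level $j$. Define labels by $a_v=\pi_v(1)$ at level $1$ and $a_v=\pi_v(a_{v^-})$ at deeper levels.

Coordinates are indexed by pairs $(v,a)$ with $a\in[m]$. There are at most $2mP_K=32KP_{K+1}\le p$ of them, and the other coordinates are unused. Let $x^{j}$ be the block of $x$ at level $j$, and let $S_j=\{(v,a_v):v\text{ at level }j\}$. Define $x_*$ by
\[
x_*^j=\frac{1}{KsQ_j}\mathbf 1_{S_j},\qquad\text{so that}\qquad\|x_*^j\|_1=\frac sK,\qquad \rho_j:=\|x_*^j\|=\frac1{K\sqrt{Q_j}}.
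\]
Thus $x_*\in\C_s$. For $j\ge2$ define a linear map $A_j$ from block $j-1$ to block $j$ by
\[
(A_ju)_{(v,\pi_v(a))}=\frac{P_{j-1}}{P_j}\,u_{(v^-,a)}.
\]
It satisfies $\|A_ju\|=(\rho_j/\rho_{j-1})\|u\|$ and $A_jx_*^{j-1}=x_*^j$. Put $\res_1(x)=x^1-x_*^1$, and $\res_j(x)=x^j-A_jx^{j-1}$ for $j\ge2$. The affine map $\res_j$ is determined by $\Pi_j$, and its linear part has norm at most $\sqrt2$.

The dataset contains $n_j$ copies of the record $(j,\Pi_j)$ for each $j$, in fixed positions. The remaining records are null and have zero loss. Set
\[
f(x,(j,\Pi_j))=\tfrac12h_\nu(\|\res_j(x)\|).
\]
Here $h_1(u)=u$, and $h_2$ is the Huber function, equal to $u^2/2$ for $u\le1$ and to $u-\frac12$ otherwise. This loss is convex and $1$-Lipschitz, and it is smooth when $\nu=2$. On $\C_s$ every residual has norm at most $2$, so
\begin{equation}\label{eq:res}
F(x_*,D)=0,\qquad F(x,D)\ge\sum_{j=1}^K\frac{n_j}{8n}\|\res_j(x)\|^\nu\quad(x\in\C_s).
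\end{equation}

\paragraph{One level per release.}
Run a $k$-release algorithm with all $\gamma_t\le\gamma$ on this random dataset. Let $D^{>j}$ be $D$ with the records of levels $1,\dots,j$ replaced by null records. It is determined by $\Pi_{>j}$. By the triangle inequality, for every $t$ and every history,
\begin{equation}\label{eq:group}
\|q_t(D)-q_t(D^{>j})\|^2\le c_j,\qquad \|q_t(D^{>j})-q_t(D^{>j+1})\|^2\le c_{j+1}.
\end{equation}
Write $Z_t=Z_t'+Z_t''$ with independent $\N(0,I/2)$ summands, set $Z_K'=0$, and let
\[
W_j=(\Pi_{>j},\,Y_{<j},\,Z_j').
\]

\begin{lemma}\label{lem:list}
Let $1\le j\le K$. Let $L$ be a set of at most $MP_j$ coordinates of block $j$, determined by $W_j$ and independent randomness. Then $\E|L\cap S_j|\le\frac j{2K}P_j$.
\end{lemma}

\begin{proof}
For $j=1$, the root labels are uniform and independent of $L$. Hence $\E|L\cap S_1|\le MP_1/m\le P_1/(2K)$.

Assume the statement for some $j\le k$, and let $L$ be a set for level $j+1$. The extra randomness and $Z'_{j+1}$ are independent of the data and of $Y_{\le j}$. By conditioning on them we may assume $L=L(\Pi_{>j+1},Y_{<j},Y_j)$.

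\emph{Step 1: splitting and copying release $j$.} Write $Y_j=U+V$, where
\[
U=q_j(D^{>j};Y_{<j})+Z_j',\qquad V=q_j(D;Y_{<j})-q_j(D^{>j};Y_{<j})+Z_j''.
\]
Note that $U$ is determined by $W_j$. Given $W_j$, draw $M$ independent copies $(\Pi^{(i)}_{\le j},V^{(i)})$ from the conditional law of $(\Pi_{\le j},V)$. Together with $W_j$, copy $i$ determines labels $a_v^{(i)}$, sets $S^{(i)}_j$ and $S^{(i)}_{j+1}$, and
\[
L^{(i)}=L(\Pi_{>j+1},Y_{<j},U+V^{(i)}).
\]
Each pair $(L^{(i)},S^{(i)}_{j+1})$ has the law of $(L,S_{j+1})$.

\emph{Step 2: the copies reveal little about $\Pi_{j+1}$.} Let
\[
T=\big(\Pi_{>j+1},\,Y_0,\dots,Y_{j-1},\,U,\,\Pi^{(1)}_{\le j},V^{(1)},\dots,\Pi^{(M)}_{\le j},V^{(M)}\big).
\]
Expand $I(\Pi_{j+1};T)$ by the chain rule in this order. We bound each term using Lemma \ref{lem:std}(b) and (\ref{eq:group}).
\begin{itemize}
\item $\Pi_{>j+1}$ and $Y_0$ contribute $0$.
\item Each $Y_t$ with $1\le t<j$ contributes at most $c_{j+1}/2$, with reference $\N(q_t(D^{>j+1};Y_{<t}),I)$.
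\item $U$ contributes at most $c_{j+1}$, with reference $\N(q_j(D^{>j+1};Y_{<j}),I/2)$.
\item The entries before $\Pi^{(i)}_{\le j}$, together with $\Pi_{j+1}$, determine $W_j$. Given them, $\Pi^{(i)}_{\le j}$ has the law of $\Pi_{\le j}$ given $W_j$. With the uniform law as reference, it contributes at most $I(\Pi_{\le j};W_j)=I(\Pi_{\le j};Y_{<j}\mid\Pi_{>j})$. This is at most $(j-1)c_j/2$, by the chain rule with references $\N(q_t(D^{>j};Y_{<t}),I)$.
\item Each $V^{(i)}$ contributes at most $c_j$, with reference $\N(0,I/2)$.
\end{itemize}
Summing, and using (\ref{eq:cap}) with $P_{j+2}\le MP_{j+1}$, we get
\begin{equation}\label{eq:info}
I(\Pi_{j+1};T)\le K(c_{j+1}+Mc_j)\le\frac{2}{9K}MP_{j+1}.
\end{equation}

\emph{Step 3: counting hits.} Consider pairs $(i,v)$ with $i\le M$ and $v$ at level $j+1$. Call the pair a \emph{hit} if $(v,\pi_v(a^{(i)}_{v^-}))\in L^{(i)}$. The expected number of hits is $M\,\E|L\cap S_{j+1}|$. Call the pair \emph{fresh} if $a^{(i)}_{v^-}\ne a^{(i')}_{v^-}$ for all $i'<i$.

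The set $\bigcup_{i'<i}S_j^{(i')}$ has at most $MP_j$ elements. It can be generated from $W_j$ and randomness independent of $W_j$ and copy $i$. By the induction hypothesis, its expected intersection with $S^{(i)}_j$ is at most $jP_j/(2K)$. Hence the expected number of pairs that are not fresh is at most $\frac j{2K}MP_{j+1}$.

Let $X(\Pi_{j+1},T)$ be the number of fresh hits. Fix a value of $T$. This fixes the sets $L^{(i)}$ and all labels at level $j$, and therefore which pairs are fresh. Let $\Pi_{j+1}$ be uniform. The fresh pairs refer to distinct entries $\pi_v(a)$, at most $M$ for each $v$. Reveal these entries one at a time. Each is uniform on at least $m-M\ge m/2$ values. So the conditional probability of a hit is at most $2|L_v^{(i)}|/m$, where $L^{(i)}_v=\{a:(v,a)\in L^{(i)}\}$. For this fixed value of $T$ we obtain
\[
\ln\E e^{X}\le\sum_{i,v}\frac{2(e-1)|L^{(i)}_v|}{m}\le\frac{4M^2P_{j+1}}m=\frac{MP_{j+1}}{4K}.
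\]
By Lemma \ref{lem:std}(c) and (\ref{eq:info}), under the true joint law $\E X\le(\frac2{9K}+\frac1{4K})MP_{j+1}\le\frac1{2K}MP_{j+1}$. Adding the pairs that are not fresh and dividing by $M$ gives $\E|L\cap S_{j+1}|\le\frac{j+1}{2K}P_{j+1}$.
\end{proof}

\paragraph{Conclusion.}
Let $x\in\C_s$ be the output, which is determined by $Y_{<K}$. Let $L$ be the set of coordinates in block $K$ where $x$ is at least $1/(2KsQ_K)$. Since $\|x\|_1\le s$, we have $|L|\le2KP_K\le MP_K$. By Lemma \ref{lem:list}, the missed fraction $\phi=|S_K\setminus L|/P_K$ has $\E\phi\ge\frac12$. Each missed coordinate is wrong by at least $1/(2KsQ_K)$, so
\[
\|x^K-x_*^K\|\ge\tfrac12\rho_K\sqrt\phi\ge\tfrac12\rho_K\phi.
\]
On the other hand, $x^j-x_*^j=\res_j(x)+A_j(x^{j-1}-x_*^{j-1})$ for $j\ge2$. This gives
\[
\frac{\|x^K-x_*^K\|}{\rho_K}\le\sum_{j=1}^K\frac{\|\res_j(x)\|}{\rho_j}.
\]
Hence $\E\|\res_j(x)\|\ge\rho_j/(4K)$ for some $j$. By (\ref{eq:res}) and Jensen's inequality,
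\[
\E F(x,D)\ge\frac{n_j}{8n}\Big(\frac{1}{4K^2\sqrt{Q_j}}\Big)^\nu\ge\frac{Rs}{8n\gamma(4K^2)^\nu}.
\]
Since $R\ge N^{1/d}/(13K)$, the claimed bound holds on average over $D$, and so for some $D$.\qed

\subsection{Proof of Lemma \ref{lem:code}}

\paragraph{The regularizer.}
Let $\chi(\theta)=\max_{x\in\C}\{\ip\theta x-\frac12\|x\|^2\}$. It is convex with $\nabla\chi=\proj_\C$. So $\psi(\theta)=\E\chi(\theta+Z/w)$ is convex with $1$-Lipschitz gradient. Jensen's inequality and $\chi(\theta+\zeta)\le\chi(\theta)+\max_{x\in\C}\ip\zeta x$ give $\chi\le\psi\le\chi+1$. Taking conjugates, $\Psi=+\infty$ outside $\C$, and $\frac12\|x\|^2-1\le\Psi(x)\le\frac12\|x\|^2$ on $\C$. Thus $-1\le\Psi_j\le\Psi\le\frac12$ on $\C$.

By Lemma \ref{lem:std}(e), each $\Psi_j$ is convex with $(1/\lambda_j)$-Lipschitz gradient. Applying Lemma \ref{lem:std}(d) to each $\Psi_j$ and summing gives (\ref{eq:enc}).

\paragraph{Two properties of $\psi$.}
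Let $\Br_\theta(\zeta)=\psi(\theta+\zeta)-\psi(\theta)-\ip{\nabla\psi(\theta)}\zeta\ge0$. Gaussian integration by parts bounds the Laplacian of $\psi$:
\[
\Delta\psi(\theta)=w\,\E\ip{Z}{\proj_\C(\theta+Z/w)}\le wG_\C\le w^2.
\]
By the heat equation, $\E\Br_\theta(\varsigma Z)\le\varsigma^2w^2/2$ for all $\varsigma>0$. By Lemma \ref{lem:std}(d), $\|\nabla\Br_\theta\|^2\le2\Br_\theta$, so $\sqrt{2\Br_\theta}$ is $1$-Lipschitz. Lemma \ref{lem:std}(a) now gives, for every fixed $\theta$,
\begin{equation}\label{eq:conc}
\Pr\big[2\Br_\theta(\varsigma Z)>\varsigma^2\bar w^2\big]\le\frac\tau{2J+1}.
\end{equation}
Next, if $u=\nabla\psi(\theta)$ then $\Psi(u)=\ip\theta u-\psi(\theta)$. By the Fenchel--Young inequality, for all $a\in\C$ and all $\zeta$,
\begin{equation}\label{eq:fy}
\Psi(u)-\Psi(a)+\ip{\theta+\zeta}{a-u}\le\Br_\theta(\zeta).
\end{equation}

\paragraph{The decoder.}
Fix $x\in\C$. Let $\theta_j=\nabla\Psi_j(x)$ and $u_j=x-\lambda_j\theta_j$. By Lemma \ref{lem:std}(e), $u_j$ is the minimizer defining $\Psi_j(x)$ and $\theta_j\in\partial\Psi(u_j)$. Hence $u_j=\nabla\psi(\theta_j)$. Also
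\[
u_j-u_{j-1}=\lambda_j(2\theta_{j-1}-\theta_j),\qquad \|x-u_J\|^2\le2\lambda_J(\Psi(x)-\Psi(u_J))\le3\lambda_J\le\tau^2/4.
\]
After rescaling its input, the decoder has $\tilde\theta_j=\theta_j+\zeta_j$ with independent $\zeta_j\sim\N(0,\sigma^2I/\lambda_j)$. For $1\le j\le J$ it finds a minimizer $(a_j,b_j)$ over $\C\times\C$ of
\[
\frac1{2\lambda_j}\big\|a-b-\lambda_j(2\tilde\theta_{j-1}-\tilde\theta_j)\big\|^2+\Psi(a)-\ip{\tilde\theta_j}a+\Psi(b)-\ip{\tilde\theta_{j-1}}b .
\]
It returns $\nabla\psi(\tilde\theta_0)+\sum_{j=1}^J(a_j-b_j)$.

Put $e_j=(a_j-u_j)-(b_j-u_{j-1})$ and $\omega_j=2\zeta_{j-1}-\zeta_j$. Compare the objective at $(a_j,b_j)$ with its value at $(u_j,u_{j-1})$, and then apply (\ref{eq:fy}) twice:
\begin{align*}
\frac{\|e_j\|^2}{2\lambda_j}
&\le\Big[\Psi(u_j)-\Psi(a_j)+\ip{\tilde\theta_j+\omega_j}{a_j-u_j}\Big]\\
&\quad+\Big[\Psi(u_{j-1})-\Psi(b_j)+\ip{\tilde\theta_{j-1}-\omega_j}{b_j-u_{j-1}}\Big]\\
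&\le\Br_{\theta_j}(2\zeta_{j-1})+\Br_{\theta_{j-1}}(\zeta_j-\zeta_{j-1}).
\end{align*}
The two arguments are centered spherical Gaussians with variances $2\sigma^2/\lambda_j$ and $3\sigma^2/(2\lambda_j)$ per coordinate. Moreover $\|\nabla\psi(\tilde\theta_0)-u_0\|^2=\|\nabla\Br_{\theta_0}(\zeta_0)\|^2\le2\Br_{\theta_0}(\zeta_0)$.

Apply (\ref{eq:conc}) to these $2J+1$ terms and take a union bound. With probability at least $1-\tau$ we have $\|\nabla\psi(\tilde\theta_0)-u_0\|\le\sigma\bar w$, and $\|e_j\|\le\sqrt{7/2}\,\sigma\bar w\le2\sigma\bar w$ for all $j$. The decoding error equals $(\nabla\psi(\tilde\theta_0)-u_0)+\sum_je_j+(u_J-x)$, which proves (\ref{eq:dec}).\qed

\subsection{Proof of Theorems \ref{thm:priv1} and \ref{thm:priv2}}
For {\bf DP-Multiscale} write $H_t=F$. Fix any values of the releases before round $t$. They determine $\mathcal K_t$ and all earlier $y$'s and $g$'s. The set $\mathcal K_t$ is compact and convex. It is nonempty, because it contains $y_{t-1}$ when $t\ge2$. So $x_t$ is a well-defined function of the dataset.

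Let $D,D'$ be neighbors, and put $H=H_t(\cdot,D)$ and $H'=H_t(\cdot,D')$. We claim that $H-H'$ is $(2\ell_t/n)$-Lipschitz on $\mathcal K_t$. This is immediate when $H_t=F$. Otherwise $t\ge2$ and $\mathcal K_t\subseteq\mathbb B(y_{t-2},r_{t-2})$. If $z,z'$ are the differing records, the gradient of $H-H'$ at $x$ is
\[
\tfrac1n\big[\nabla f(x,z)-\nabla f(y_{t-2},z)\big]-\tfrac1n\big[\nabla f(x,z')-\nabla f(y_{t-2},z')\big].
\]
By smoothness its norm is at most $2r_{t-2}/n$ on $\mathcal K_t$, which proves the claim.

Let $x,x'$ be the two minimizers, and let $S=\alpha\Phi+\frac\alpha{2r_{t-1}^2}\|\cdot-y_{t-1}\|^2$. Optimality gives $H(x')-H(x)+\ip{\nabla S(x)}{x'-x}\ge0$, and the symmetric inequality for $H'$. Adding the two,
\[
\alpha\ip{\nabla\Phi(x)-\nabla\Phi(x')}{x-x'}\le\frac{2\ell_t}n\|x-x'\|-\frac\alpha{r_{t-1}^2}\|x-x'\|^2\le\frac{\ell_t^2r_{t-1}^2}{n^2\alpha}.
\]
By (\ref{eq:enc}), $\Enc(x_t)$ has sensitivity at most $\gamma_0\sigma_t$.

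In {\bf DP-Multiscale-VR} with $t<k$, the gradient $\nabla F(y_{t-1},D)$ has sensitivity at most $2/n=\gamma_0\sigma'$. For $t=k$, add the first order optimality conditions for $x$ and $x'$. This gives
\[
\ip{\nabla H(x)-\nabla H(x')}{x-x'}+\ip{\nabla S(x)-\nabla S(x')}{x-x'}\le\ip{\nabla H'(x')-\nabla H(x')}{x-x'}\le\frac{2\ell_k}n\|x-x'\|.
\]
As before, the first inner product is at most $\ell_k^2r_{k-1}^2/(n^2\alpha)$. The function $H$ differs from $F(\cdot,D)$ by a linear term. So Lemma \ref{lem:std}(d) gives $\|\nabla F(x,D)-\nabla F(x',D)\|\le\ell_kr_{k-1}/(n\sqrt\alpha)$. Replacing $D$ by $D'$ at $x'$ adds at most $2/n$. Thus $\nabla F(x_k,D)$ has sensitivity at most $\gamma_0\sigma''$.

Divide each statistic by its noise level, and stack the at most two statistics of a round. The result has sensitivity at most $\sqrt2\gamma_0=\gamma/\sqrt k$. The output depends only on the releases.\qed

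\subsection{Proof of Theorems \ref{thm:ub1} and \ref{thm:ub2}}
From (\ref{eq:par}), $J=O(\log(1/\tau))$ and $\bar w=O(w\sqrt{\log(1/\tau)})$, we have
\begin{equation}\label{eq:alpha}
\frac\tau\eta\le\frac{2w}{n\gamma_0\eta}\le\alpha=O\Big(\sqrt k\,\log^2(1/\tau)\,\frac\tau\eta\Big).
\end{equation}
It therefore suffices to bound the excess risk by $O(k\alpha)$.

In the non-smooth case $r_t=\eta^t$, so $r_k=\tau/\eta$. In the smooth case induction gives $r_t=\eta^{\Fib_{t+2}-1}$, so $r_k^2=\tau/\eta$. In both cases $r_t\ge\tau$ for all $t\le k$, and $(2J+1)\sigma_t\bar w=r_t/2$.

Given the earlier releases, $x_t$ is a fixed point of $\mathcal K_t$, and projecting onto $\mathcal K_t$ cannot increase the distance to it. By (\ref{eq:dec}), the event
\[
\mathcal G=\{\|y_t-x_t\|\le r_t\text{ for all }1\le t\le k\}
\]
has probability at least $1-k\tau$. Its complement contributes at most $2k\tau\le2k\alpha$ to the excess risk.

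Set $x_0=x_*$. On $\mathcal G$ we have $x_{t-1}\in\mathcal K_t$ and $\|x_{t-1}-y_{t-1}\|\le r_{t-1}$ for every $t$. Since $\Phi$ varies by at most $3/2$ on $\C$, optimality of $x_t$ gives
\begin{equation}\label{eq:step}
H_t(x_t,D)\le H_t(x_{t-1},D)+2\alpha .
\end{equation}

\paragraph{Non-smooth case.}
Here $H_t=F$. On $\mathcal G$, summing (\ref{eq:step}) gives
\[
F(y_k,D)\le F(x_k,D)+r_k\le F(x_*,D)+(2k+1)\alpha.
\]

\paragraph{Smooth case.}
Let $\xi_t$ be the noise in $g_t$, and put $o_t=\max_{a,b\in\C}\ip{\xi_t}{a-b}\ge0$. By (\ref{eq:alpha}) and $r_k^2\le\alpha$,
\[
\E o_t=2\sigma'G_\C\le2\alpha\quad(t<k),\qquad
\E o_k=2\sigma''G_\C\le\alpha\eta\Big(2+\frac{\ell_kr_{k-1}}{\sqrt\alpha}\Big)\le2\alpha+r_k\sqrt\alpha\le3\alpha.
\]
On the actual dataset $H_{t+1}=F+\ip{\xi_t}{\cdot}$. So on $\mathcal G$, (\ref{eq:step}) gives
\[
F(x_k,D)\le F(x_*,D)+2k\alpha+\sum_{t<k}o_t.
\]
The output $\hat x$ minimizes the $1$-strongly convex function $\ip{g_k}x+\frac12\|x-y_k\|^2$ over $\C$. Hence
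\[
\ip{g_k}{\hat x-x_k}+\tfrac12\|\hat x-x_k\|^2\le\tfrac12\|x_k-y_k\|^2.
\]
By smoothness and $g_k=\nabla F(x_k,D)+\xi_k$, on $\mathcal G$ we get $F(\hat x,D)\le F(x_k,D)+o_k+r_k^2/2$. Taking expectations, the excess risk is $O(k\alpha)$.\qed

\subsection{Proof of Corollary \ref{cor}}
(i) Here $N=n\gamma/s$, and Theorem \ref{thm:lb} with $\nu=1$ gives the lower bound. Theorem \ref{thm:ub1} with $1\le w\le s\sqrt{2\ln(2p)}$ gives the upper bound. If $\tau>1/2$, the trivial bound $2$ suffices.

(ii) Put $\Lambda=\ln(n\gamma)$, so that $1/(n\gamma)\le\tau=O(\sqrt\Lambda/(n\gamma))$.

For Lipschitz losses take $k=\lceil\Lambda/\ln\Lambda\rceil$. Then $\tau^{-1/(k+1)}\le\Lambda$, and Theorem \ref{thm:ub1} gives risk $O(k^{3/2}\Lambda^{7/2}/(n\gamma))=o(\Lambda^5/(n\gamma))$. For smooth losses take the least $k$ with $2\Fib_{k+2}-1\ge\Lambda$. Then $k=O(\log\Lambda)$, and Theorem \ref{thm:ub2} gives risk $O(k^{3/2}\Lambda^{5/2}/(n\gamma))$.

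Conversely, suppose that $k\le\Lambda$ releases guarantee risk $\Lambda^A/(n\gamma)$. In Theorem \ref{thm:lb} with $s=1$ we then have $\ln N=\Omega(\Lambda)$. Either $N^{1/d}<12K$, or the theorem applies and gives $N^{1/d}\le2000K^5\Lambda^A$. In both cases $d=\Omega(\Lambda/\log\Lambda)$. Since $d=k+1$ for Lipschitz losses and $d=2^{k+1}-1$ for smooth losses, both lower bounds follow.\qed

\end{document}
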